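# Relational GNNs Go Bilinear: The Price of Replacing R-GCN by CompGCN

Claude

*Autonomous unpublished manuscript*

**Abstract.** R-GCN and CompGCN are two standard graph neural networks for multi-relational data. Barceló, Galkin, Morris, and Romero showed that, when CompGCN uses point-wise multiplication, the two distinguish the same vertices and even define the same functions. Their simulation doubles the depth and multiplies the width by the number of relations. Here, we determine how far it can be improved. For $r\ge4$ relations, simulating a typical R-GCN of depth $t$ and width $d$ requires depth times width $\Omega(td\min\{r,d\})$, and we match this bound along the whole depth–width trade-off. The lower bound allows the simulator any depth and arbitrarily large networks at every vertex. For one layer, the exact cost is a tensor rank. Apart from $2\lceil\log_{r-1}d\rceil$ layers, the bound persists for binary vertex classification on unlabeled graphs. Finally, we give a two-layer R-GCN classifier that no CompGCN with a ReLU network as its composition map can express, although this composition matches the relational Weisfeiler–Leman test.

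## 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler–Leman test (Morris et al., 2019; Xu et al., 2019). For knowledge graphs, two designs are common. R-GCN (Schlichtkrull et al., 2018) learns one matrix per relation. CompGCN (Vashishth et al., 2020) learns only one vector per relation and combines it with a neighbor's feature through a composition map.

Barceló et al. (2022) proved that R-GCN and CompGCN with point-wise multiplication both have the distinguishing power of a relational Weisfeiler–Leman test, the 1-RWL. In their Appendix B.2, they further proved that the two architectures define the same functions. One direction preserves the size. The other turns an R-GCN of depth $t$ and width $d$ into a CompGCN of depth $2t$ and width $rd$, where $r$ is the number of relations.

Knowledge graphs often have hundreds of relations, so the practical meaning of this equivalence depends on whether the factor $r$ is necessary. The 1-RWL cannot decide this, because it assigns both architectures the same power. Counting parameters does not decide it either. At depth $2t$ and for $r\le d$, it only gives width $\Omega(d\sqrt r)$, and it gives nothing once vertices may apply large networks to their own features.

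**Present Work.** We determine the cost of the simulation up to a constant factor. Specifically:

- We prove that depth times width must be $\Omega(td\min\{r,d\})$ and give a matching construction. Hence, the simulation of Barceló et al. is optimal for $4\le r\le d$. For one layer, the exact cost is a tensor rank. These costs do not add up over layers in general, so the deep bound needs a separate argument.
- We extend the lower bound to binary vertex classification where all vertices have the same initial feature, the featurization used in their experiments.
- We show that equal Weisfeiler–Leman power need not yield a simulation of any size. This happens for the MLP composition, which they also evaluate.

Subsection A.1 in the appendix discusses related work and the origin of the techniques.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *multi-relational graph* has a finite vertex set and $r$ undirected, loop-free relations. We write $N_i(v)$ for the neighbors of $v$ in the $i$th relation. Features are row vectors. Throughout, $q=r-1$ and $m=\min\{r,d\}$.

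**R-GCN.** An R-GCN of depth $t$ and width $d$ maps input features $h^{(0)}_v\in\mathbb R^d$ to $h_v^{(t)}$ by
$$h_v^{(l)}=\sigma\Big(h_v^{(l-1)}W_0^{(l)}+\sum_{i\in[r]}\sum_{w\in N_i(v)}h_w^{(l-1)}W_i^{(l)}\Big),\qquad W_i^{(l)}\in\mathbb R^{d\times d}.$$
The activation $\sigma$ is the ReLU, a leaky ReLU $\max\{y,\lambda y\}$ with $0<\lambda<1$, or *smooth*. Here, smooth means differentiable with $\sigma'>0$, as for the sigmoid and tanh. We call the R-GCN *non-degenerate* unless it uses the ReLU and has a negative weight.

**CompGCN.** A CompGCN layer with composition map $\phi$ and relation vectors $z_i^{(l)}$ computes
$$h_v^{(l)}=\sigma\Big(h_v^{(l-1)}U_0^{(l)}+\sum_{i\in[r]}\sum_{w\in N_i(v)}\phi\big(h_w^{(l-1)},z_i^{(l)}\big)U_1^{(l)}\Big).$$
Its *width* is the largest feature dimension. Both $\sigma$ and $\phi$ may depend on the layer. The *MLP composition* applies a feed-forward ReLU network to the pair $(h,z)$.

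One network *simulates* another if their outputs agree at every vertex of every graph, for all inputs.

**Piecewise Linear Maps.** A map is *piecewise linear* if there are finitely many affine functions, its *tests*, such that the map is affine on each set on which all tests have fixed signs in $\{-,0,+\}$. We do not require continuity. All ReLU and sign networks are piecewise linear.

**Tensor Rank.** For a tuple $T=(T_1,\dots,T_q)$ of $d'\times d''$ matrices, write $T(a)=\sum_ia_iT_i$. Likewise, $W^{(l)}(a)=\sum_{i\in[r]}a_iW^{(l)}_i$. The *rank* of $T$ is the least $R$ such that
$$T_i=\sum_{c\in[R]}z_{c,i}\,f_c\,g_c\quad\text{for all } i, \tag{1}$$
with real numbers $z_{c,i}$, columns $f_c$, and rows $g_c$. The *relation tensor* of layer $l$ is
$$T^{(l)}=\big(W_1^{(l)}-W_r^{(l)},\dots,W_q^{(l)}-W_r^{(l)}\big).$$

A statement holds for *generic* weights if it holds outside the zero set of a non-zero polynomial. It then holds almost surely under every density, and for some positive integer weights.

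## 3 The Cost of Simulating R-GCN

We prove the lower bounds in a model that is considerably stronger than CompGCN. A *channel network* is a finite sequence of instructions. Each vertex $v$ has a state $s_v$, initially its input feature. Each instruction appends one number to every state, in one of four ways:

| Instruction | Number appended at $v$ |
|---|---|
| local | $\psi(s_v)$ |
| blind | $\sum_i\sum_{w\in N_i(v)}s_{w,j}$, for a fixed index $j$ |
| bounded | $\sum_i\sum_{w\in N_i(v)}\psi_i(s_w)$, for bounded maps $\psi_1,\dots,\psi_r$ |
| channel | $\sum_iz_i\sum_{w\in N_i(v)}s_{w,j}$, for fixed $j$ and $z\in\mathbb R^r$ |

Designated state entries form the output. Only channels are counted, and all other instructions are free. The network is *piecewise linear* if all $\psi$ and $\psi_i$ are. It is *smooth* if all $\psi$ are differentiable and all $\psi_i$ are constant.

**Lemma 1.** *A CompGCN of depth $L$ and width $K$ with piecewise linear activations is simulated by a piecewise linear channel network with*

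- *at most $LK$ channels for point-wise multiplication,*
- *at most $2LK$ channels for rotation or circular correlation,*
- *no channels for summation, concatenation, or the MLP composition.*

*Except for the MLP composition, the same holds for smooth activations and smooth channel networks.*

For an R-GCN $\mathcal N$, let $\mathsf{ch}(\mathcal N)$ be the least number of channels needed to simulate it. The minimum ranges over smooth channel networks if $\sigma$ is smooth, and over piecewise linear ones otherwise.

**Relationship Between Channels and Tensor Rank.** A deep simulator may work on many R-GCN layers at once. To account for this, we use the rank that remains after discarding half of the inputs and half of the outputs. The *robust rank* of a tuple $T$ of $d'\times d''$ matrices is
$$\rho(T)=\min_{P,U}\ \operatorname{rank}(PT_1U,\dots,PT_qU),$$
where $P\in\mathbb R^{\lceil d'/2\rceil\times d'}$ and $U\in\mathbb R^{d''\times\lceil d''/2\rceil}$ have full rank.

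**Theorem 2.** *Let $\mathcal N$ be a non-degenerate R-GCN of depth $t$. Then the following holds:*

- *If $t=1$, then $\mathsf{ch}(\mathcal N)=\operatorname{rank}(T^{(1)})$.*
- *If all $\rho(T^{(l)})$ are positive, then*
$$\sum_{l\in[t]}\rho(T^{(l)})\ \le\ \mathsf{ch}(\mathcal N)\ \le\ \sum_{l\in[t]}\operatorname{rank}(T^{(l)}).$$

Since real tensor rank is NP-hard (Schaefer and Štefankovič, 2018), so is computing the cost of a single layer. For typical weights, the two sums agree up to a constant factor. This gives the main lower bound.

**Theorem 3.** *Let $\mathcal N$ be an R-GCN of depth $t$ and width $d$.*

- *If $r\ge4$ and $\mathcal N$ is non-degenerate with generic weights, then*
$$\mathsf{ch}(\mathcal N)\ \ge\ t\cdot\frac{(r-3)\,d^2}{4(r+d)}\ \ge\ \frac{tdm}{32}.$$
- *If $r\ge5$, $\sigma$ is the ReLU, and the weights are drawn independently from a density symmetric about $0$, then $\mathsf{ch}(\mathcal N)\ge tdm/540$ with probability at least $1-t\exp(-d/18)$.*

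**The Depth–Width Trade-off.** An ordinary CompGCN attains this bound up to a constant factor.

**Theorem 4.** *For every $b\in[m]$, every ReLU R-GCN of depth $t$ and width $d$ is simulated by a ReLU CompGCN with point-wise multiplication, depth $bt+1$, and width $4d+2\lceil dm/b\rceil$.*

Lemma 1 and Theorems 3 and 4 together give the following.

**Corollary 5.** *For all $r\ge4$ and $t,d\ge1$, there is a ReLU R-GCN of depth $t$ and width $d$ with the following property. Every CompGCN that simulates it, using piecewise linear activations and point-wise multiplication, rotation, or circular correlation, has depth times width at least $tdm/64$. This is tight up to a constant factor for every depth $bt+1$ with $b\in[m]$.*

Thus, at depth $2t$, the optimal width is $\Theta(rd)$ for $4\le r\le d$ and $\Theta(d^2)$ for larger $r$. Keeping the width at $O(d)$ multiplies the depth by $\Theta(m)$.

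**On the Need for Robust Rank.** One might expect the cost of a deep network to be the sum of the costs of its layers. This fails by a polynomial factor, because a simulator can apply fast matrix multiplication across layers.

**Proposition 6.** *For every power of two $d$, there is a non-degenerate R-GCN $\mathcal N$ of depth and width $d$ with $\sum_l\operatorname{rank}(T^{(l)})>d^3/2$ but $\mathsf{ch}(\mathcal N)\le d^{\log_27}$.*

## 4 Limitations in Vertex Classification

Simulation asks for equal real vectors on arbitrary inputs. We now ask for much less. Every vertex starts with the feature $e_1=(1,0,\dots,0)$. The *score* of a vertex is the first output coordinate of the R-GCN minus the second.

A channel network with one output *expresses the classifier* of the R-GCN if there is a constant $C$ such that, in every graph, its output is positive where the score exceeds $C$ and non-positive where the score is below $-C$. Both exact classification and approximation of the score within a fixed additive error meet this requirement.

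**Theorem 7.** *Let $r\ge4$, $d\ge2$, $\tau=\lceil\log_{r-1}d\rceil$, and $t>2\tau$. Draw the weights of a ReLU R-GCN of depth $t$ and width $d$ independently from a density on $(0,\infty)$. With probability at least $1-2^{1-r}$, every piecewise linear channel network expressing its classifier has at least*
$$(t-2\tau)\cdot\frac{(r-3)\,d^2}{4(r+d)}$$
*channels.*

For $t\ge3\tau$, reproducing one bit per vertex on unlabeled graphs therefore costs $\Theta(tdm)$ channels, as much as full simulation. If $r>d$, this already holds for three layers.

**On the MLP Composition.** On any fixed graph, CompGCN with point-wise multiplication can match the 1-RWL (Barceló et al., 2022, Theorem 2). Only finitely many pairs $(h,z)$ occur on that graph, and a ReLU network can interpolate their products. Hence, the MLP composition matches the 1-RWL as well. Nevertheless, it does not define the same classifiers.

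**Theorem 8.** *Let $r=2$ and $\deg(w)=|N_1(w)|+|N_2(w)|$. The vertex property*
$$\sum_{w\in N_1(v)}\deg(w)\ >\ \sum_{w\in N_2(v)}\deg(w)$$
*is the classifier of a ReLU R-GCN of depth two and width two. No CompGCN with piecewise linear activations and the MLP composition expresses it, whatever its depth, its width, and the size of its MLPs.*

The proof applies to every piecewise linear network without channels. In particular, it covers networks with messages $\mathrm{ReLU}(h+z)$, known as GINE (Hu et al., 2020).

**Scope.** All lower bounds concern a single network that works on all graphs. The smooth bounds only use graphs in which every relation is 2-regular, so they also cover degree normalization. The piecewise linear bounds use unbounded degrees. For Theorems 7 and 8 this is necessary, since bounded instructions suffice on unlabeled graphs of bounded degree. We prove no piecewise linear bound against mean, maximum, or attention aggregation, or against global readouts.

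## 5 Conclusion

R-GCN and CompGCN define the same functions, but replacing the former by the latter multiplies depth times width by $\Theta(\min\{r,d\})$ for typical weights and $r\ge4$. Extra depth and larger vertex-wise networks do not remove this factor, and neither does restricting attention to classification. With the MLP composition, no size suffices. The exact constant in the deep bound remains open.

## A Appendix

### A.1 Related Work

**Relational GNNs.** The closest work is that of Barceló et al. (2022), whose simulation Theorem 4 refines. Huang et al. (2023) extended their analysis to link prediction. Baghershahi et al. (2022) use tensor decompositions to compress relation weights. Mai et al. (2026) implement rotation and circular correlation through point-wise products, which is the reduction used in Lemma 1. To our knowledge, no lower bound beyond parameter counting was known for the simulation.

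**Limits of GNNs.** For distinguishing vertices with analytic activations, width one suffices (Amir et al., 2023; Bravo et al., 2024). Loukas (2020) bounds depth times width by counting communicated bits, whereas our channels carry exact real numbers. Rosenbluth et al. (2023), Grohe and Rosenbluth (2024), and Barceló et al. (2026) separate GNN variants uniformly over all graphs. From the first two of these we take the idea of viewing features as piecewise polynomials in neighbor counts.

**Tensor Rank and Algebraic Complexity.** Lizaire et al. (2024) relate point-wise multiplicative recurrent networks to second-order ones through tensor rank. This is the nearest analogue of the first item of Theorem 2, but there the simulator takes one step per input symbol.

We also use three classical ideas: spaces of coefficients of non-commutative polynomials (Nisan, 1991), dimension counting for generic rank (e.g., Strassen, 1983), and the principle that deciding the sign of a polynomial requires testing a multiple of it (Bürgisser and Lickteig, 1992; Bürgisser et al., 1997). The main new steps are Lemma 9, which adds up costs over layers, and Lemma 13, which recovers the polynomial from its multiple without extra channels.

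## B Missing Proofs in Section 3

### B.1 Upper Bounds

*Proof of Lemma 1.* Linear maps and activations are local instructions. Suppose that $\phi(h,z)$ is a sum of terms $\lambda(h)\lambda'(z)g$, with linear forms $\lambda,\lambda'$ and a fixed vector $g$. Aggregating one such term takes one channel.

Point-wise multiplication has at most $K$ terms. Rotation consists of at most $K/2$ complex products, each having four terms. After a discrete Fourier transform, circular correlation has one complex product per pair of conjugate frequencies and one real product per real frequency. Hence, both have at most $2K$ terms.

For the other maps, write $\phi(h,z_i)=\phi(h,0)+(\phi(h,z_i)-\phi(h,0))$. The first summand is aggregated by blind instructions. The second is constant in $h$ for summation and concatenation. For a ReLU network, it is piecewise linear, and it is bounded because the network is Lipschitz. ∎

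Next, suppose that $T_i=W_i-W_r$ has the decomposition (1). Then
$$\sum_{i\in[r]}\sum_{w\in N_i(v)}h_wW_i=\Big(\sum_{i\in[r]}\sum_{w\in N_i(v)}h_w\Big)W_r+\sum_{c\in[R]}\Big(\sum_{i\in[q]}z_{c,i}\sum_{w\in N_i(v)}h_wf_c\Big)g_c. \tag{2}$$
The right side uses $R$ channels. This proves the upper bounds in Theorem 2.

*Proof of Theorem 4.* In each layer we can write $W_i=\sum_{c\in[dm]}z_{c,i}\,e_{j(c)}^\top g_c$ for all $i\in[r]$, with standard basis vectors $e_j$. If $r\le d$, use one term for each row of each matrix. If $r>d$, use one term for each matrix position. Split the terms into $b$ batches of size at most $\lceil dm/b\rceil$.

The CompGCN stores a number $y$ as $(\mathrm{ReLU}(y),\mathrm{ReLU}(-y))$. It stores the current R-GCN feature $h$, an accumulator in $\mathbb R^d$, and a copy of $h_{j(c)}$ for each term $c$ of the next batch. The first layer sets this up with accumulator $0$.

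Each further layer processes one batch. Its $i$th relation vector has the value $z_{c,i}$ on both entries of copy $c$ and is zero elsewhere. The layer adds the aggregated copy $c$, times $g_c$, to the accumulator. It also keeps $h$ and prepares the next copies. All these operations are linear before the activation.

In the last batch of an R-GCN layer, it also adds $hW_0$, obtaining the pre-activation $y$. It stores $(\mathrm{ReLU}(y),0)$ as the new $h$, fills the next copies in the same way, and resets the accumulator. The final layer outputs only $\mathrm{ReLU}(y)$. ∎

*Proof of Proposition 6.* Take one relation for each pair $j\le k$ in $[d]$, with weight matrix $e_j^\top e_k$ in every layer. Add a last relation with weight $0$, and let $W_0=0$. Each relation tensor consists of $d(d+1)/2$ linearly independent matrices of rank one, so its rank is $d(d+1)/2$. Writing $A_{jk}$ for the adjacency matrices and $h_k^{(l)}$ for the column of $k$th coordinates, we have
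$$h^{(l)}_k=\sigma\Big(\sum_{j\le k}A_{jk}h_j^{(l-1)}\Big).$$

We process an interval $I\subseteq[d]$ of coordinates in all $d$ layers, assuming that the contributions of all $j<\min I$ to these sums are known. If $|I|=1$, we pass through the layers in order, using $d$ channels.

If $|I|=2e$, split $I$ into halves $I_1<I_2$ and process $I_1$. Then compute $\sum_{j\in I_1}A_{jk}h_j^{(l-1)}$ for all $k\in I_2$ and $l\in[d]$, and process $I_2$. The middle step is a single aggregation, whose tensor is that of multiplying a $d\times e$ matrix by an $e\times e$ matrix. Strassen's algorithm (1969) bounds its rank by $(d/e)e^{\log_27}$, and (2) applies. For $d=2^n$, the total number of channels is at most
$$d^2+\frac{d^2}{2}\sum_{i=0}^{n-1}(7/4)^i=\frac{2\cdot7^n+4^n}{3}\le d^{\log_27}.\qquad∎$$

### B.2 Schedules

We first prove a lower bound in a purely algebraic model. Let $x$ be a block of variables, and let $a_1,\dots,a_n$ be blocks of $q$ variables each. Let $\mathcal M_l$ be the space of polynomials in $x,a_1,\dots,a_l$ that are homogeneous of degree one in each of these blocks.

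A *schedule of length $M$* consists of linear forms $z_1,\dots,z_M$ on $\mathbb R^q$ and polynomials $p_c^l\in V^l_{c-1}$, for $c\in[M]$ and $0\le l<n$. Here, for $c\ge0$ and $l\ge1$,
$$V_c^0=\mathcal M_0,\qquad V_c^l=\operatorname{span}\{z_j(a_l)\,p_j^{l-1}: 1\le j\le\min\{c,M\}\}.$$
We also set $V_{-1}^l=0$ for all $l$. Intuitively, $V^l_c$ is what can be known after $c$ channels at distance $l$ from the source of $x$. Each channel acts on all levels $l$ simultaneously.

**Lemma 9.** *Fix a schedule of length $M$. Let $H_0$ be a row of $d_0$ elements of $\mathcal M_0$, and let $H_l=H_{l-1}S^{(l)}(a_l)$ for tuples $S^{(l)}$ of $d_{l-1}\times d_l$ matrices. Define the spaces of columns*
$$X_l(c)=\{y\in\mathbb R^{d_l}:H_ly\in V_c^l\}.$$

1. *If $y\in X_l(M)$ and $l\ge1$, then $S_i^{(l)}y\in X_{l-1}(M)$ for all $i$.*
2. *Let $k<k'$. Suppose that the entries of $H_k$ are linearly independent, $X_{k'}(M)=\mathbb R^{d_{k'}}$, and $\rho(S^{(l)})\ge1$ for $k<l\le k'$. Then $M\ge\sum_{l=k+1}^{k'}\rho(S^{(l)})$.*

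*Proof.* The coefficient of $a_{l,i}$ in an element of $V_M^l$ lies in $V_M^{l-1}$. In $H_ly$, this coefficient is $H_{l-1}S_i^{(l)}y$. This proves the first item.

For the second, fix $l$ and let $\rho=\rho(S^{(l)})\ge1$. We claim that, for every $c\ge-1$,
$$\dim X_{l-1}(c)<d_{l-1}/2\quad\Longrightarrow\quad\dim X_l(c+\rho)<d_l/2. \tag{3}$$
Suppose not. Choose a matrix $U$ with $\lceil d_l/2\rceil$ independent columns in $X_l(c+\rho)$. Choose a matrix $P$ with $\lceil d_{l-1}/2\rceil$ independent rows that vanishes on $X_{l-1}(c)$.

There is a linear map $\pi$ on $\mathcal M_{l-1}$ that vanishes on $V_c^{l-1}$ and satisfies $\pi(H_{l-1}y)=Py$ for all $y$. These two requirements are consistent, because $H_{l-1}y\in V_c^{l-1}$ implies $Py=0$.

By the choice of $U$, there are real rows $g_j$ with
$$H_lU=\sum_{j\le\min\{c+\rho,M\}}z_j(a_l)\,p_j^{l-1}\,g_j.$$
Taking the coefficient of $a_{l,i}$ and applying $\pi$ to each entry gives
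$$PS_i^{(l)}U=\sum_{j\le\min\{c+\rho,M\}}z_{j,i}\,\pi(p_j^{l-1})\,g_j.$$
For $j\le c+1$, we have $p_j^{l-1}\in V_c^{l-1}$, so the term vanishes. At most $\rho-1$ terms remain, contradicting the definition of $\rho$. This proves (3).

Finally, $X_k(-1)=0$ by linear independence. Applying (3) repeatedly shows that $X_{k'}\big(-1+\sum_l\rho(S^{(l)})\big)$ is a proper subspace. Since $X_{k'}(c)$ grows with $c$, the bound follows. ∎

### B.3 From Piecewise Linear Networks to Schedules

**Templates.** A *template* is a tree in which each edge $uu'$ carries its own block $a_{uu'}$ of $r$ variables. Each node has an input, which is either constant or a block of variables. Let $\theta$ be the vector of all variables. For positive real $\theta$, we evaluate a network on the nodes by replacing each sum over $N_i(u)$ with the sum over the neighbors $u'$ of $u$, weighted by $a_{uu',i}$.

For positive integer $\theta$, this is the evaluation on an actual graph. Replace each node by a copy of $\mathbb Z_N$, for large $N$. For each edge $uu'$, choose disjoint sets $D_i\subseteq\mathbb Z_N$ of sizes $a_{uu',i}$, and join $(u,j)$ to $(u',j')$ in relation $i$ whenever $j'-j\in D_i$. Every vertex of either copy then has exactly $a_{uu',i}$ neighbors of type $i$ in the other copy. By induction, it has the same state as its node.

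**Tails.** A *tail* around a positive point $\theta^*$ is a set $\{\mu\theta:\theta\in\Omega,\ \mu\ge\mu_0\}$, where $\mu_0>0$ and $\Omega$ is an open neighborhood of $\theta^*$ consisting of positive vectors. For a polynomial $P\ne0$, let $P^{\rm top}$ be its homogeneous part of highest degree.

The set $\Omega$ contains a rational point $\theta$ with $P^{\rm top}(\theta)\ne0$, and $P(\mu\theta)/\mu^{\deg P}\to P^{\rm top}(\theta)$ as $\mu\to\infty$. Hence, a polynomial that vanishes at all integer points of a tail is zero, and a polynomial that is bounded on a tail is constant.

**Formal Runs.** A *formal run* assigns to each node $u$ a list of polynomials in $\theta$. The list starts with the input of $u$, and each instruction appends one polynomial:

- A local instruction appends an affine combination of the earlier polynomials at $u$. Its real coefficients may depend on $u$.
- A bounded instruction appends a linear form in the variables of the edges at $u$.
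- A channel appends $\sum_{u'}z(a_{uu'})\,p_{u'}$, where $z(a)=\sum_iz_ia_i$ and $p_{u'}$ is the transmitted entry of the neighbor $u'$.
- A blind instruction does the same with $z=(1,\dots,1)$.

**Lemma 10.** *Fix a piecewise linear channel network, a template, and a non-empty set $B$ of positive vectors $\theta$. At least one of the following holds:*

- *(a) On a tail around some point of $B$, all states are given by one formal run.*
- *(b) In a formal run of an initial segment of the instructions, some affine combination $P\neq0$ of the polynomials at one node is such that $P^{\rm top}$ vanishes on a non-empty relatively open subset of $B$.*

*Proof.* Assume that (b) fails. We process the instructions in order. We maintain a tail, with $\Omega\cap B\ne\emptyset$, on which the states so far are given by a formal run. Channels and blind instructions preserve this invariant.

For the other instructions, consider each test at each node in turn. On the tail, its value is an affine combination $P$ of that node's polynomials. If $P=0$, its sign is constant. Otherwise, since (b) fails, there is $\theta^*\in\Omega\cap B$ with $P^{\rm top}(\theta^*)\ne0$. Shrinking $\Omega$ around $\theta^*$ and increasing $\mu_0$ makes the sign of $P$ constant on the tail.

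After all tests are treated, each value $\psi(s_u)$ or $\psi_i(s_u)$ is an affine combination of the polynomials at $u$. Each $\psi_i(s_u)$ is moreover bounded on the tail, hence constant. So the appended entries have the required form. ∎

**Pendant Paths.** Suppose that the template contains a path $u_0,\dots,u_n$ with $n\ge1$ and edge blocks $a_1,\dots,a_n$, and that $u_1,\dots,u_{n-1}$ have no other neighbors. We consider two situations:

- The node $u_0$ is a leaf, and its input is a block of variables $x$.
- The node $u_0$ has exactly one further neighbor, a leaf $u_{-1}$, and $x$ is the block of that edge.

All inputs other than $x$ are constant. We call the nodes other than $u_{-1},u_0,\dots,u_{n-1}$ *outer*, and write $\xi$ for the variables other than $x,a_1,\dots,a_n$.

For a polynomial $P$, define $[P]_l$ in two steps. First, keep the monomials of degree one in each of $x,a_1,\dots,a_l$ and of degree zero in $a_{l+1},\dots,a_n$. Then substitute
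$$a_{j,r}=-(a_{j,1}+\dots+a_{j,q})\qquad\text{for all } j\in[n]. \tag{4}$$
The map $P\mapsto[P]_l$ is $\mathbb R[\xi]$-linear. The substitution turns $W^{(l)}(a_j)$ into $T^{(l)}(a_j)$.

**Lemma 11.** *For every formal run with at most $M$ channels, there is a schedule of length $M$ with the following property. For every affine combination $P$ of the polynomials at an outer node, $[P]_n$ lies in the $\mathbb R[\xi]$-span of $V_M^n$.*

*Proof.* Let $l<n$. Setting $a_{l+1}=0$ cuts the tree, and by induction the polynomials at $u_l$ then involve only $x,a_1,\dots,a_l$. Hence, $[P]_l\in\mathcal M_l$ for every $P$ at $u_l$.

Let $z_c$ be the form of the $c$th channel after substitution (4). Let $p_c^l=[p_{u_l}]_l$, where $p_{u_l}$ is the entry that $u_l$ transmits in this channel. We show by induction on the instructions that, when $c$ channels have been used,

- $[P]_l\in V_c^l$ for every $P$ at $u_l$ with $0\le l<n$, and
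- $[P]_n$ lies in the $\mathbb R[\xi]$-span of $V_c^n$ for every $P$ at an outer node.

The first statement also yields $p_c^l\in V_{c-1}^l$, as a schedule requires.

For $l=0$, there is nothing to prove. For $l\ge1$, the map $[\cdot]_l$ annihilates polynomials of degree at most one. This covers inputs and bounded instructions, and linearity covers local instructions.

Consider the $c$th channel at $u_l$, for $1\le l\le n$. The neighbor $u_{l-1}$ contributes exactly $z_c(a_l)p_c^{l-1}\in V_c^l$. If $l<n$, the neighbor $u_{l+1}$ contributes nothing, since its term has positive degree in $a_{l+1}$. Along an edge between outer nodes, an earlier polynomial of an outer node is multiplied by a linear form in $\xi$, which preserves the second statement.

A blind instruction behaves in the same way, except that (4) annihilates the contribution of $u_{l-1}$. If the run has fewer than $M$ channels, pad the schedule with zeros. ∎

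### B.4 Proof of Theorem 2

The upper bounds follow from (2). Suppose that a network with $M$ channels simulates $\mathcal N$. We show that there are invertible diagonal matrices $D_l$ and a schedule of length $M$ such that
$$\text{all entries of }\ x\,T^{(1)}(a_1)D_1\cdots T^{(t)}(a_t)D_t\ \text{ lie in }V_M^t. \tag{5}$$

This suffices, since multiplication by $D_l$ changes neither rank nor robust rank. For $t=1$, statement (5) gives a decomposition (1) with $M$ terms. For general $t$, apply Lemma 9 with $H_0=x$, $k=0$, and $k'=t$.

**Piecewise Linear Case.** Take the path $u_0,\dots,u_t$ as template, with input $x$ at $u_0$ and input $0$ elsewhere. Since $\sigma(0)=0$, we have $h^{(l)}_{u_j}=0$ for $j>l$. Therefore,
$$h^{(l)}_{u_l}=\sigma\big(h^{(l-1)}_{u_{l-1}}W^{(l)}(a_l)\big).$$
There is a non-empty open cone $B$ of positive vectors on which
$$h_{u_t}^{(t)}=x\,W^{(1)}(a_1)D_1\cdots W^{(t)}(a_t)D_t. \tag{6}$$
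For the ReLU with non-negative weights, take $D_l=I$. For a leaky ReLU, shrink an open set layer by layer until each pre-activation has constant sign. This gives $D_l$ with diagonal entries in $\{\lambda,1\}$, and positive scaling of $\theta$ preserves the signs.

Since $B$ is open, alternative (b) of Lemma 10 is impossible. So the simulator follows a formal run on a tail, which we may take inside $B$. Its outputs at $u_t$ agree with (6) at all integer points of the tail, and hence as polynomials. Lemma 11 now gives (5).

**Smooth Case.** Let $n$ be at least $t$ and at least the number of instructions. Free groups are residually finite. Hence, there is a finite group with generators $\gamma_1,\dots,\gamma_r$ in which distinct reduced words of length at most $n$ give distinct elements. Take the group as vertex set, and let relation $i$ join each $\gamma$ to $\gamma\gamma_i$. Every relation is 2-regular. Let $A_i$ be its adjacency matrix.

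For an input matrix $X$ with columns $X_j$, let the monomial $x_ja_{1,i_1}\cdots a_{l,i_l}$ of *level* $l$ denote the linear map $X\mapsto A_{i_l}\cdots A_{i_1}X_j$. For levels up to $n$, these maps are linearly independent. To see this, fix $j$ and take a longest product $A_{i_l}\cdots A_{i_1}$ in a non-trivial combination. It is the only product in the combination with a non-zero entry at $(1,\gamma_{i_l}\cdots\gamma_{i_1})$.

At $X=0$, all vertices have the same state. By the chain rule, the derivative at $0$ of each state entry, viewed as a vector indexed by the vertices, is a combination of these monomials:

- Input coordinate $j$ gives $x_j$.
- A local instruction gives a linear combination of earlier derivatives.
- A bounded instruction gives $0$, since its maps are constant.
- A channel or blind instruction turns the level-$(l-1)$ part $p$ of the transmitted derivative into the level-$l$ part $z(a_l)p$.

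After substitution (4), blind instructions give $0$. So the level parts of the derivatives transmitted in the channels form a schedule, and the level-$t$ parts of the outputs lie in $V_M^t$.

The derivative of $\mathcal N$ has the right side of (6) as its level-$t$ part. Here, $D_l$ holds the values of $\sigma'$ in layer $l$ and is invertible. By linear independence, the simulator has the same level-$t$ part. This proves (5). ∎

### B.5 Proof of Theorem 3

**Lemma 12.** *Let $e'=\lceil d'/2\rceil$ and $e''=\lceil d''/2\rceil$. A generic tuple $T$ of $q$ matrices of format $d'\times d''$ satisfies*
$$\rho(T)\ \ge\ \frac{qe'e''-e'^2-e''^2}{q+e'+e''}.$$

*Proof.* Suppose that $(PT_iU)_i$ has rank $R$ below this bound. Multiply $P$ and $U$ by invertible matrices and permute the rows and columns of the $T_i$, so that
$$P=\begin{pmatrix}I&P'\end{pmatrix},\qquad U=\begin{pmatrix}I\\U'\end{pmatrix},\qquad T_i=\begin{pmatrix}\alpha_i&\beta_i\\\gamma_i&\delta_i\end{pmatrix},$$
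with $\alpha_i$ of format $e'\times e''$. The matrices $P'$ and $U'$ have at most $e'^2$ and $e''^2$ entries, respectively. Then
$$\alpha_i=\sum_{c\in[R]}z_{c,i}f_cg_c-P'\gamma_i-\beta_iU'-P'\delta_iU'.$$
So the $qd'd''$ entries of $T$ are fixed polynomials in at most
$$q(d'd''-e'e'')+e'^2+e''^2+R(q+e'+e'')<qd'd''$$
parameters. These polynomials are algebraically dependent, so $T$ lies in the zero set of a non-zero polynomial. Take the product of these over the finitely many permutations and values of $R$. ∎

*First item.* The map from weights to relation tensors is linear and surjective. Hence, Lemma 12 applies to every layer of a generic network. With $e=\lceil d/2\rceil$, it gives
$$\rho(T^{(l)})\ge\frac{(q-2)e^2}{q+2e}\ge\frac{(r-3)d^2}{4(r+d)}\ge\frac{dm}{32}. \tag{7}$$
The last step uses $r-3\ge r/4$ and $rd/(r+d)\ge m/2$. Now apply Theorem 2.

*Second item.* Use the path template of Subsection B.4 at $\theta=(1,\dots,1)$. Let $I_0=[d]$, and let $I_l$ be the set of positive coordinates of $h_{u_l}^{(l)}$.

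Condition on the earlier layers and assume $I_{l-1}\ne\emptyset$. The $d$ pre-activations at $u_l$ are then independent, symmetric, and almost surely non-zero. By Hoeffding's inequality, $|I_l|<d/3$ has probability at most $\exp(-d/18)$. So, with the claimed probability, all $|I_l|\ge d/3$ and none of these pre-activations is zero.

On an open cone around this point, the coordinates $I_t$ of the output equal the product of $x$ and the $I_{l-1}\times I_l$ submatrices of the $W^{(l)}(a_l)$. Lemmas 10, 11, and 9 apply exactly as in Subsection B.4. They show that $M$ is at least the sum of the robust ranks of the corresponding subtensors of the $T^{(l)}$, provided these are positive.

Almost surely, all of the finitely many subtensors satisfy Lemma 12. Here, $e'$ and $e''$ lie between $\lceil d/6\rceil$ and $\lceil d/2\rceil$, so $e'^2+e''^2\le\frac{10}3e'e''$. For $r\ge5$, each robust rank is therefore at least
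$$\frac{(r-13/3)\,d^2}{36(r+d)}\ge\frac{dm}{540}.\qquad∎$$

## C Missing Proofs in Section 4

A classifier need not compute the score. It could instead test a multiple of the score, which might be cheaper. The next lemma rules this out by using a template with more branches than any monomial of the simulator can involve.

**Lemma 13.** *Consider a ReLU R-GCN with non-negative weights and depth $t=n+1\ge2$. Let $y=(e_1-e_2)^\top$, and suppose that*
$$\Phi(x,a_1,\dots,a_n)=e_1W^{(1)}(x)\,W^{(2)}(a_1)\cdots W^{(t)}(a_n)\,y$$
*has both a positive and a negative coefficient. If a piecewise linear network with $M$ channels expresses its classifier, then $[\Phi]_n\in V_M^n$ for some schedule of length $M$.*

*Proof.* Append a local instruction that returns $1$ if the output is positive and $0$ otherwise. Let $\Lambda$ be the resulting number of instructions.

The template consists of a root and $\Lambda t+3$ *legs*, each a path of $t$ edges attached to the root. The root belongs to no leg, and all inputs are $e_1$. Each instruction raises the maximum degree by at most one, so all polynomials in a formal run have degree at most $\Lambda$. We name the blocks of each leg $x,a_1,\dots,a_n$, from the leaf to the root, and write $\Phi_j$ for $\Phi$ evaluated on leg $j$.

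*Step 1: The decision boundary.* All features of the R-GCN are non-negative, so its score at the root is a polynomial of degree at most $t$. The degree-$t$ part $F$ is a sum over the walks of length $t$ that end at the root. Such a walk uses a leaf edge only if it runs straight from that leaf to the root. Hence, $F-\sum_j\Phi_j$ contains no variable of a leaf edge.

Since $\Phi$ is multilinear with coefficients of both signs, there is a positive $\theta$ with $\Phi_1>0>\Phi_2$. Some variable $\eta$ of the leaf edge of leg 1 has a coefficient $\alpha$ in $\Phi_1$ that is positive at $\theta$. Write
$$F=\alpha\eta+\beta.$$
The polynomials $\alpha$ and $\beta$ do not contain $\eta$, and $\alpha$ has degree $t-1$ and involves only leg 1.

Scale up the leaf block of leg 2 until $F<0$, and then increase $\eta$ until $F=0$. This shows that
$$B=\{\theta\text{ positive}: F(\theta)=0,\ \alpha(\theta)>0\}$$
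is non-empty. It is the graph of $\eta=-\beta/\alpha$ over an open set of the other variables.

*Step 2: The simulator tests a multiple of $F$.* Every neighborhood of a point of $B$ contains rational points with $F>0$ and with $F<0$. So every tail around it contains integer points with arbitrarily large positive and negative scores. The last state entry of the root takes both values $0$ and $1$ there. A polynomial bounded on a tail is constant, so alternative (a) of Lemma 10 fails.

Let $P$ be given by alternative (b), and put $Q=P^{\rm top}$ and $\delta=\deg Q\le\Lambda$. Substituting $\eta=(F-\beta)/\alpha$ gives
$$\alpha^\delta Q=\sum_{i=0}^{\delta}Q_iF^i, \tag{8}$$
where the $Q_i$ are polynomials of degree at most $\delta t$ that do not contain $\eta$. Since $Q$ vanishes on a relatively open subset of $B$, the polynomial $Q_0$ vanishes on an open set, so $Q_0=0$. Let $k\ge1$ be minimal with $Q_k\ne0$.

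*Step 3: Choosing an unused leg.* Fix a monomial of $Q_k$. It involves at most $\Lambda t$ legs. Choose a leg $j\ne1$ that is not involved in this monomial and does not contain the node of $P$. We treat leg $j$ as the pendant path of Lemma 11, with the root as $u_n$. Thus, $\xi$ denotes the variables of the other legs, and the node of $P$ is outer.

For a polynomial $R$, let $R^\circ$ and $R'$ be its parts of degree zero and one in the block $a_n$ of leg $j$. Setting this block to zero disconnects the leg. Hence, $Q^\circ$ and $F^\circ=\alpha\eta+\beta^\circ$ lie in $\mathbb R[\xi]$.

By (8), we have $\alpha^\delta Q^\circ=\sum_iQ_i^\circ(F^\circ)^i$. An expansion in powers of $F^\circ$ with coefficients free of $\eta$ is unique, because $F^\circ$ has degree one in $\eta$. Setting all variables of leg $j$ to zero changes neither the left side nor $F^\circ$, so it does not change any $Q_i^\circ$. Consequently, $\kappa=Q_k^\circ$ lies in $\mathbb R[\xi]$. It does not contain $\eta$, and it is non-zero because it retains the fixed monomial.

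*Step 4: Recovering $\Phi$.* Taking the parts of degree one in $a_n$ in (8) gives
$$\alpha^\delta Q'=\sum_{i\ge k}\Big(Q_i'\,(F^\circ)^i+i\,Q_i^\circ\,(F^\circ)^{i-1}F'\Big)=(F^\circ)^{k-1}\big(k\kappa F'+F^\circ S\big)$$
for some polynomial $S$. Apply $[\cdot]_n$. The leaf block of leg $j$ occurs in $F$ only through $\Phi_j$, so $[F']_n=[\Phi]_n$. We obtain
$$\alpha^\delta[Q]_n=(F^\circ)^{k-1}\big(k\kappa\,[\Phi]_n+F^\circ[S]_n\big). \tag{9}$$

Lemma 11 gives a schedule for which $[P]_n$ lies in the $\mathbb R[\xi]$-span of $V_M^n$. All elements of $V_M^n$ are homogeneous of degree $t$. So the homogeneous component $[Q]_n$ of $[P]_n$ lies in this span as well.

Let $\pi$ be any linear functional on $\mathcal M_n$ that vanishes on $V_M^n$, extended $\mathbb R[\xi]$-linearly. Applying it to (9) and cancelling $(F^\circ)^{k-1}$ gives
$$k\kappa\,\pi([\Phi]_n)=-F^\circ\,\pi([S]_n).$$
The left side does not contain $\eta$, whereas every non-zero multiple of $F^\circ$ does. Hence, both sides vanish, and $\pi([\Phi]_n)=0$. Since $\pi$ was arbitrary, $[\Phi]_n\in V_M^n$. ∎

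*Proof of Theorem 7.* Condition on the first $t-1$ layers, and let $h=e_1W_1^{(1)}\cdots W_1^{(t-1)}$, which is a positive vector. The $r$ numbers $hW_i^{(t)}y$ are coefficients of $\Phi$. They are independent, symmetric, and almost surely non-zero. So both signs occur with probability at least $1-2^{1-r}$.

Almost surely, (7) holds in every layer. Almost surely, each of the two families
$$\big\{e_1W^{(1)}_{i_1}T^{(2)}_{i_2}\cdots T^{(\tau)}_{i_\tau}\big\}\qquad\text{and}\qquad\big\{T^{(t-\tau+1)}_{i_1}\cdots T^{(t)}_{i_\tau}\,y\big\},$$
with indices in $[q]$, also spans $\mathbb R^d$. Indeed, spanning follows from the non-vanishing of a minor, so one example for each family suffices. Set $W_r=0$, so that $T_i=W_i$. Given a subspace of dimension $j$, we can choose $q$ matrices under which its images span a subspace of dimension $\min\{qj,d\}$. Since $q^\tau\ge d$, doing this $\tau$ times gives an example.

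Assume that all these events occur, and take the schedule from Lemma 13. We apply Lemma 9 with $H_0=e_1W^{(1)}(x)$ and $S^{(l)}=T^{(l+1)}$. Then $[\Phi]_n=H_{t-1}y$, so $y\in X_{t-1}(M)$.

Applying the first item of Lemma 9 $\tau$ times shows that $X_{t-1-\tau}(M)$ contains the second family. Hence, $X_{t-1-\tau}(M)=\mathbb R^d$. Since the first family spans $\mathbb R^d$, the entries of $H_{\tau-1}$ are linearly independent. The second item of Lemma 9 and (7) now yield
$$M\ \ge\sum_{l=\tau+1}^{t-\tau}\rho(T^{(l)})\ \ge\ (t-2\tau)\,\frac{(r-3)d^2}{4(r+d)}.\qquad∎$$

*Proof of Theorem 8.* Let $W_0^{(1)}=W_0^{(2)}=0$, let $W_1^{(1)}=W_2^{(1)}=W_1^{(2)}=e_1^\top e_1$, and let $W_2^{(2)}=e_1^\top e_2$. The first layer computes $(\deg(v),0)$, and the second computes the two sums in the statement. We have
$$\Phi=(x_1+x_2)(a_{1,1}-a_{1,2}),\qquad[\Phi]_1=2(x_1+x_2)\,a_{1,1}\ne0,$$
and $\Phi$ has coefficients of both signs.

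By Lemma 1, a CompGCN with the MLP composition is simulated by a piecewise linear network without channels. If it expressed the classifier, Lemma 13 would give $[\Phi]_1\in V_0^1=0$, a contradiction. ∎
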